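# Predicting Unsampled Units with Parsimonious Additive Models and Pairwise Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibrahim, Radchenko, Ben-David and Mazumder proved an oracle inequality for $\ell_0$-penalized additive models with pairwise interactions under no condition on the design. It concerns a bounded number of components, and it measures the error only where responses were observed. We extend it to any number of components and to an arbitrary population of $N$ units, of which $n$ are sampled. The earlier theorem follows from the case $n=N$. For $n<N$ one additional term appears, and we prove that it is necessary. For $s$ interactions among $p$ covariates, the worst-case minimax risk is of order
$$sn^{-2/3}+\frac{s\log(ep^2/s)}{n}+\Big(1-\frac nN\Big)\frac{s^2\log(ep^2/s)}{n},$$
provided that the first two terms are small. Our estimator attains this rate without knowing $s$ and with no logarithmic loss. We also determine the minimax rate for an unknown and unrestricted covariate distribution.

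## 1. Introduction

A model fitted to survey data is often needed for the units whose responses are missing. Ibrahim, Radchenko, Ben-David and Mazumder (2021), henceforth IRBM, model the self-response rates of US Census tracts by a sparse sum of smooth main effects and pairwise interactions. Their fitted interaction models have more than 200 components, and are used to predict rates that were not published.

The IRBM estimator minimizes the squared error plus $\lambda\Omega_{\rm gr}(f)+\mu G(f)$, where $\Omega_{\rm gr}$ is the total roughness and $G$ counts components. Their Theorem 2.1 assumes a fixed design, Gaussian errors and $\lambda\gtrsim\sigma[n^{-2/3}+n^{-1/3}\sqrt{\log(ep)/n}]$. It states that, with probability at least $1-1/p$,
$$
\begin{aligned}
\|\hat f-f^*\|_n^2+\lambda\Omega_{\rm gr}(\hat f)+\mu G(\hat f)\lesssim{}&\inf_{G(f)\le K}\big[\|f-f^*\|_n^2+\lambda\Omega_{\rm gr}(f)+\mu G(f)\big]\\
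&+\sigma^2\Big[n^{-2/3}+\frac{\log(ep)}n\Big].
\end{aligned}\tag{1}
$$
The cap $K$, which is also imposed on the estimator, is a universal constant. The norm $\|\cdot\|_n$ averages over the observed units only. We remove both restrictions and keep the design arbitrary.

**Statistical models.** We consider $N$ units with known, deterministic covariates, and observe responses on a simple random sample of size $n$. The error is averaged over all $N$ units. The regression function is arbitrary and the errors are sub-Gaussian.

**Methodological contributions.** Theorem 1 extends (1) to this model, with constants that do not depend on the sparsity. It contains an extrapolation term that vanishes at $n=N$. Theorem 2 gives a matching minimax lower bound. Theorem 3 treats independent draws from an unknown distribution.

Our method first denoises each response using only that observation and its predecessors. An online algorithm then learns from the denoised values, and its predictions fill in the missing responses before the penalized fit. As a result, the costs of noise and of extrapolation are added rather than multiplied.

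**Related Work.** The rates for fully observed designs are known. Dalalyan, Ingster and Tsybakov (2014) found them in white noise, and Suzuki (2012) proved fixed-design bounds without design conditions. Our new claims concern unobserved units.

The population bounds of Koltchinskii and Yuan (2010), Raskutti, Wainwright and Yu (2012), Tan and Zhang (2019), and Bhattacharya, Fan and Mukherjee (2023) use independence, compatibility or similar conditions to reach fast rates. Ferrere, Gamboa and Loubes (2026) treat dependent covariates under density bounds. Park, Kim and Kim (2026) allow any covariate distribution, for a fixed regression function and with a factor $\log^3n$.

The distribution-free bounds of Guedj and Alquier (2013) and Gerchinovitz (2013) multiply the complexity by a squared bound on $|f^*|$. A sum of $s$ bounded components can have size $s$, so the selection term becomes at least of order $s^3\log(ep^2/s)/n$.

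Two general results come closer. Mourtada and Rosasco (2022) obtain an additive extrapolation term for ridge regression, which corresponds to a known support. The uniform bound of Srebro, Sridharan and Tewari (2010), combined with an in-sample bound, would give an extrapolation term $s^2\log p\,\log^3n/n$. Section 3 shows that a uniform comparison of sample and population norms cannot give the optimal rate in general. To our knowledge, that rate has not been determined before.

We borrow several tools. Our prior is of the type used by Suzuki (2012), and the exponential moment argument is in the tradition of Zhang (2006). The online step follows the analysis of Kivinen, Warmuth and Hassibi (2006), with a potential inspired by Chaudhuri, Freund and Hsu (2009). Averaging online predictions is standard (Cesa-Bianchi, Conconi and Gentile, 2004).

**Organization.** Section 2 gives the model, the estimator and the main results. Section 3 treats an unknown covariate distribution, and Section 4 concludes. Proofs are in the Supplementary Material.

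## 2. Statistical Models and Methodology

### 2.1 Smooth additive models on a finite population

Let $p\ge2$ and let $\mathbf x_1,\dots,\mathbf x_N\in[0,1]^p$ be arbitrary. Unit $l$ has response $y_l=f^*(\mathbf x_l)+\epsilon_l$. The errors are independent and satisfy $\mathbb Ee^{a\epsilon_l}\le e^{a^2\sigma^2/2}$ for all real $a$, with $\sigma>0$ known.

The units $I_1,\dots,I_n$ are drawn uniformly without replacement, independently of the errors. We write $X_i=\mathbf x_{I_i}$ and $Y_i=y_{I_i}$, and let $U$ be the set of unsampled units. Put
$$\|g\|_N^2=\frac1N\sum_{l\le N}g(\mathbf x_l)^2,\qquad \|g\|_n^2=\frac1n\sum_{i\le n}g(X_i)^2,\qquad\|g\|_\infty=\max_l|g(\mathbf x_l)|.$$
The symbols $\lesssim$ and $\asymp$ hide universal constants, and $c,C$ denote such constants.

An *effect* is a set $J\subset[p]$ of size $r\in\{1,2\}$. There are $M_r=\binom pr$ effects of size $r$. An additive function is a family $f=(f_J)$, with $f_J$ in the Sobolev space $H^2([0,1]^J)$ and $f(\mathbf x)=\sum_Jf_J(\mathbf x_J)$. Its support $S(f)$ contains $s_r(f)$ effects of size $r$, and $G(f)=|S(f)|$. As in IRBM, $\Omega(g)$ is the sum of the squared $L_2$ norms of the second partial derivatives of $g$, and $\Omega_{\rm gr}(f)=\sum_J\Omega(f_J)$.

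Let $\Pi$ be the $L_2$ projection onto affine functions, and set
$$\|g\|_H^2=\|\Pi g\|_{L_2}^2+\Omega(g).$$
This norm is equivalent to the usual Sobolev norm, so $\sup|g|\le\kappa\|g\|_H$ for a universal $\kappa$. Its reproducing kernel is $k_J=k_J^0+k_J^1$, where $k_J^0$ corresponds to the affine functions and $k_J^1$ to $\ker\Pi$.

Two quantities enter our bounds. The cost of noise is
$$\rho(f)=\frac{\sigma^2}n\bigg[\sum_J\Big(\frac{n\Omega(f_J)}{\sigma^2}\Big)^{\frac{|J|}{4+|J|}}+\sum_{r=1}^2s_r(f)\log\frac{enM_r}{s_r(f)}\bigg].$$
Terms with $s_r=0$ are read as zero. This charges $n^{-4/5}$ for a smooth main effect and $n^{-2/3}$ for a smooth interaction.

For the cost of extrapolation, let $R_{r,1}(f)\ge R_{r,2}(f)\ge\cdots$ be the ordered norms $\|f_J\|_H$ with $|J|=r$. For $t\ge1$ define
$$\Lambda_t(f)=\bigg(\sum_{r=1}^2\sum_{k=1}^{M_r}R_{r,k}(f)\sqrt{t+\log(M_r/k)}\bigg)^2.$$
This is a squared sorted $\ell_1$ norm (Bogdan et al., 2015), and
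$$t\Big(\sum_J\|f_J\|_H\Big)^2\le\Lambda_t(f)\le(t+2\log p)\Big(\sum_J\|f_J\|_H\Big)^2.\tag{2}$$

### 2.2 Parsimonious models via imputation and penalization

**The need for imputation.** The IRBM estimator, fitted to the sample alone, has infinite worst-case population risk whenever $2\le n<N$.

To see this, take $f^*=0$ and Gaussian errors. Put one unit at $(1,\dots,1)$ and divide the others between the origin and $(\delta,\dots,\delta)$. With a positive probability that does not depend on $\delta$, the sample misses the first unit, meets both groups, and has group means far enough apart to make the fit nonzero. The fit is then affine and interpolates the two means. Its value at the first unit is of order $1/\delta$.

Our estimator has three steps and a confidence parameter $t\ge1$.

**Step 1: sequential denoising.** A model $m=(S,b)$ consists of a set $S$ of effects, with $s_r$ of size $r$, and integers $b_J\ge0$ for $J\in S$. Its prior probability and kernel are
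$$\pi(m)\propto\prod_{r=1}^2e^{-s_r}\binom{M_r}{s_r}^{-1}\prod_{J\in S}2^{-b_J-1},\qquad k_m=\sum_{J\in S}\Big(k_J^0+\frac{2^{b_J}}nk_J^1\Big).$$
Let $\pi_0$ be the resulting mixture of centered Gaussian processes with covariances $2\sigma^2k_m$. Define
$$d\pi_i(g)\propto\exp\Big\{-\frac{(Y_i-g(X_i))^2}{4\sigma^2}\Big\}d\pi_{i-1}(g),\qquad z_i=\int g(X_i)\,d\pi_i(g).$$
The value $z_i$ uses $Y_i$, but no later observation.

**Step 2: extrapolation.** Set $\omega_J=e^{-t}/M_{|J|}$ and $\gamma=1/(24\kappa^2)$. For a nonzero family $\theta=(\theta_J)$, let $\tau>0$ be the unique solution of
$$\sum_J\omega_J\big\{(u_J-1)e^{u_J}+1\big\}=1,\qquad u_J=\|\theta_J\|_H^2/\tau.\tag{3}$$
Let $h(\theta)$ be the additive function with components $2\gamma\omega_Je^{u_J}\theta_J$, and let $h(0)=0$. Write $\phi(\mathbf x)=(k_J(\mathbf x_J,\cdot))_J$. Starting from $\theta^{(0)}=0$, compute
$$h_i=h(\theta^{(i-1)}),\qquad\theta^{(i)}=\theta^{(i-1)}+\{z_i-h_i(X_i)\}\phi(X_i),\qquad\bar h=\frac1n\sum_{i=1}^nh_i.$$

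**Step 3: penalized fit.** Let $\tilde y_l=y_l$ for sampled units and $\tilde y_l=\bar h(\mathbf x_l)$ for $l\in U$. For a deterministic penalty with values in $[0,\infty]$, define
$$\hat f\in\arg\min_f\ \|\tilde y-f\|_N^2+\operatorname{pen}(f).\tag{4}$$
Any measurable choice within $\sigma^2/n$ of the infimum may be used. When $n=N$, the first two steps play no role.

### 2.3 Statistical Theory

**Theorem 1.** *There is a universal constant $c_1$ such that, if $\operatorname{pen}\ge c_1\rho$, the following hold for every population, every $f^*$, all $1\le n\le N$ and all $t\ge1$.*

*(a) In expectation,*
$$\mathbb E\big[\|\hat f-f^*\|_N^2+\operatorname{pen}(\hat f)\big]\lesssim\inf_f\Big[\|f-f^*\|_N^2+\operatorname{pen}(f)+\Big(1-\frac nN\Big)\frac{\Lambda_t(f)}n\Big]+\frac{\sigma^2}n.$$

*(b) With probability at least $1-5e^{-t}$,*
$$\|\hat f-f^*\|_N^2+\operatorname{pen}(\hat f)\lesssim\inf_f\Big[\|f-f^*\|_N^2+\operatorname{pen}(f)+\mathbf 1_{\{n<N\}}\frac{\Lambda_t(f)+t\|f-f^*\|_\infty^2}n\Big]+\frac{\sigma^2t}n.$$

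The infima run over all additive functions. The choice $\operatorname{pen}=c_1\rho$ needs no knowledge of sparsity or roughness. The penalty of IRBM is also admissible.

**Corollary 1.** *Let $\lambda>0$ and $\mu_*=c_2\sigma^2\{\lambda^{-1/2}+\log(enp)\}/n$, for a suitable universal $c_2$. Theorem 1 holds for $\operatorname{pen}=\lambda\Omega_{\rm gr}+\mu G$ whenever $\mu\ge\mu_*$. If the estimator and the infima are restricted to $G(f)\le K$, it holds for every $\mu\ge0$, with $K\mu_*$ added on the right.*

Taking $n=N$, $t=\log(5p)$ and $\lambda\gtrsim n^{-2/3}$, with $K$ and $\sigma$ fixed, recovers (1) for the same estimator.

We next show that the extrapolation term is necessary. For integers $0\le s_r\le M_r$, not both zero, let
$$\mathcal F=\big\{f:\ s_1(f)\le s_1,\ s_2(f)\le s_2,\ \max_J\|f_J\|_H\le R\big\}.$$
Write $L_r=\log(eM_r/s_r)$ and
$$\psi=\frac{\sigma^2}n\sum_{r=1}^2s_r\bigg[\Big(\frac{nR^2}{\sigma^2}\Big)^{\frac r{4+r}}+L_r\bigg],\qquad\chi=\frac{R^2}n\sum_{r=1}^2s_r^2L_r.$$

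**Theorem 2.** *Suppose that the errors are $N(0,\sigma^2)$, $R\ge\sigma$ and $\psi\le\sigma^2$. Then*
$$\sup_{\mathbf x_1,\dots,\mathbf x_N}\ \inf_{\tilde f}\ \sup_{f^*\in\mathcal F}\mathbb E\|\tilde f-f^*\|_N^2\ \asymp\ \psi+\Big(1-\frac nN\Big)\chi.$$
*Estimator (4), with $t=1$ and $\operatorname{pen}=c_1\rho$, attains this rate for all such $(s_1,s_2,R)$ simultaneously.*

For example, consider $s$ interactions with $R\asymp\sigma$ and $n\le N/2$. The in-sample rate $\psi$ remains attainable on every population if and only if $sL_2\lesssim n^{1/3}+L_2$. Beyond that point the worst-case risk is of order $R^2s^2L_2/n$.

### 2.4 Computations

Step 2 needs $O(n^2p^2)$ kernel evaluations and the solution of $n$ scalar equations. Steps 1 and 3 involve all supports, as does the exact IRBM estimator. For bounds in expectation, any in-sample estimator can replace Step 1.

**Proposition 1.** *For $n/2<i\le n$, let $\tilde f_i$ be a symmetric function of the first $i$ observations, and put $z_i=\tilde f_i(X_i)$. Run Step 2, including the average, over these indices only. Then*
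$$\mathbb E\frac1N\sum_{l\in U}(\bar h-f^*)^2(\mathbf x_l)\lesssim\Big(1-\frac nN\Big)\bigg\{\max_i\mathbb E\|\tilde f_i-f^*\|_i^2+\inf_f\Big[\|f-f^*\|_N^2+\frac{\Lambda_t(f)}n\Big]\bigg\}.$$

In particular, the denoising can be done by repeated penalized least squares fits.

## 3. Incorporating an unknown covariate distribution

Steps 1 and 2 do not use the covariates of unsampled units. They therefore apply to independent, identically distributed pairs $(X_i,Y_i)$, where $X_i$ has an unknown law $P$ on $[0,1]^p$. Assume that the errors satisfy the sub-Gaussian bound conditionally on $X_i$.

**Theorem 3.** *For every $P$ and $f^*$,*
$$\mathbb E\|\bar h-f^*\|_{L_2(P)}^2\lesssim\inf_f\Big[\|f-f^*\|_{L_2(P)}^2+\rho(f)+\frac{\Lambda_t(f)}n\Big]+\frac{\sigma^2}n.$$
*The loss itself obeys this bound with probability at least $1-4e^{-t}$, after $t(\sigma^2+\|f-f^*\|_{L_\infty(P)}^2)/n$ is added inside the infimum. Under the conditions of Theorem 2,*
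$$\inf_{\tilde f}\sup_P\sup_{f^*\in\mathcal F}\mathbb E\|\tilde f-f^*\|_{L_2(P)}^2\asymp\psi+\chi.$$

A uniform inequality $\|g\|_{L_2(P)}^2\le C\|g\|_n^2+\Delta$ over $\mathcal F$ cannot give this rate in general. Take $R=\sigma=1$, $s_2=0$ and $s_1=p=s$, where $s$ is a power of two in $[n^{1/5},n^{1/2}]$ and $n$ is large. The minimax rate is then $s^2/n$.

Let $(a_{kj})$ be a Hadamard matrix of order $s$. Give mass $\log s/(4n)$ to each point $((1+a_{kj})/2)_{j\le s}$, and the remaining mass to the center of the cube. Each of the $s$ points is missed with probability at least $s^{-1/2}$, and these events are negatively correlated. By Chebyshev's inequality, some point $k$ is missed with probability at least $1-s^{-1/2}$.

The function $g(\mathbf x)=\sum_ja_{kj}(x_j-\frac12)$ belongs to $\mathcal F$, vanishes on the sample, and equals $s/2$ at that point. Hence $\Delta\gtrsim s^2\log s/n$.

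## 4. Conclusions

The oracle inequality of IRBM extends to unrestricted sparsity and to unsampled units, at an additional cost whose worst-case order we have determined. Particular populations may allow a smaller cost. We do not claim a polynomial-time algorithm. The estimator $\bar h$ of Theorem 3 is additive but need not be sparse, since parsimony comes from Step 3.

## Supplementary Material: technical details and proofs

### S1. Preliminaries and supplementary results

Write $\varepsilon_i=Y_i-f^*(X_i)$, and let $K_m$ be the Gram matrix of $k_m$ on the sample. Lemmas 1–3 are conditional on the ordered sampled units. All four lemmas are proved in Sections S6–S9.

**Lemma 1.** *For every additive $f$ there is a model $m=(S(f),b)$ such that*
$$\frac n{\sigma^2}\sum_{J\in S(f)}2^{-b_J}\Omega(f_J)+\log\det(I+K_m)+\log\frac1{\pi(m)}+G(f)\lesssim1+\frac{n\rho(f)}{\sigma^2}.$$

**Lemma 2.** *There is a universal $C_0$ such that, for $x>0$, with probability at least $1-e^{-x}$, every additive $g$ satisfies*
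$$2\Big|\sum_{i\le n}\varepsilon_i(g-f^*)(X_i)\Big|\le\frac n2\|g-f^*\|_n^2+C_0\{n\rho(g)+\sigma^2(1+x)\}.$$

**Lemma 3.** *For every fixed additive $f$ and $x>0$, with probability at least $1-2e^{-x}$,*
$$\sum_{i\le n}\{z_i-f^*(X_i)\}^2\lesssim n\|f-f^*\|_n^2+n\rho(f)+\sum_J\|f_J\|_H^2+\sigma^2(1+x).$$

**Lemma 4.** *For any inputs $(X_i,z_i)$ to Step 2 and any additive $f$, put*
$$V=\sum_{i\le n}\{z_i-f(X_i)\}^2+\frac3\gamma\Lambda_t(f).$$
*Then, for a universal $C_1$,*
$$\sum_{i\le n}(h_i-f)^2(X_i)\le V,\qquad\max_{i\le n}\sup_{\mathbf x}(h_i-f)^2(\mathbf x)\le C_1V/t.$$

### S2. Proof of Theorem 1

*Reduction to the imputation error.* Take $c_1=2C_0$ and put $T=N^{-1}\sum_{l\in U}(\bar h-f^*)^2(\mathbf x_l)$. Apply Lemma 2 on the sample and $2|ab|\le a^2/2+2b^2$ on $U$. With probability at least $1-e^{-x}$, for all $g$,
$$2|\langle\tilde y-f^*,g-f^*\rangle_N|\le\tfrac12\big[\|g-f^*\|_N^2+\operatorname{pen}(g)\big]+2T+\frac{C_0\sigma^2(1+x)}n.$$
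Compare the objective (4) at $\hat f$ and at $f$, and use this bound for both functions. We obtain, for all $f$,
$$\|\hat f-f^*\|_N^2+\operatorname{pen}(\hat f)\le3\big[\|f-f^*\|_N^2+\operatorname{pen}(f)\big]+8T+\frac{C\sigma^2(1+x)}n.\tag{S1}$$
If $n=N$, then $T=0$. Taking $x=t$ gives (b), and integrating the tail gives (a). Assume from now on that $n<N$, and fix $f$.

Let $\mathcal G_i$ be generated by $I_1,Y_1,\dots,I_i,Y_i$. Since $z_i$ is $\mathcal G_i$-measurable, $h_i$ is $\mathcal G_{i-1}$-measurable. Put
$$d_i(l)=(h_i-f)^2(\mathbf x_l),\qquad\bar d_i=\mathbb E[d_i(I_i)\mid\mathcal G_{i-1}].$$
Thus $\bar d_i$ is the average of $d_i$ over the $N-i+1$ units not yet drawn. By convexity,
$$T\le2\|f-f^*\|_N^2+\frac2{nN}\sum_{i\le n}\sum_{l\in U}d_i(l).\tag{S2}$$

*Part (a).* Given $\mathcal G_{i-1}$, the set $U$ is a uniform subset of size $N-n$ of the remaining units. Therefore, by Lemma 4,
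$$\mathbb E\sum_i\sum_{l\in U}d_i(l)=(N-n)\,\mathbb E\sum_id_i(I_i)\le(N-n)\,\mathbb EV.$$
Integrating Lemma 3 and using (2) gives
$$\mathbb EV\lesssim n\|f-f^*\|_N^2+n\rho(f)+\Lambda_t(f)+\sigma^2.$$
Substitute these bounds in (S2), integrate the tail in (S1), and take the infimum over $f$.

*Part (b).* The exponential moments of a sum sampled without replacement are at most those for sampling with replacement (Hoeffding, 1963, Theorem 4). Since $e^a\le1+2a$ on $[0,1]$, it follows that, with probability at least $1-e^{-t}$,
$$n\|f-f^*\|_n^2\le2n\|f-f^*\|_N^2+t\|f-f^*\|_\infty^2.$$
Together with Lemma 3, this gives $\mathbb P(V>v)\le3e^{-t}$ for the deterministic number
$$v=C\big[n\|f-f^*\|_N^2+t\|f-f^*\|_\infty^2+n\rho(f)+\Lambda_t(f)+\sigma^2t\big].$$

Let $B=C_1v/t$ and $d_i'=\min(d_i,B)$, with conditional mean $\bar d_i'$. Since $e^{-a}\le1-a/2$ on $[0,1]$, successive conditioning yields
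$$\mathbb E\exp\Big\{B^{-1}\sum_i\big(\tfrac12\bar d_i'-d_i'(I_i)\big)\Big\}\le1.$$
Hence $\sum_i\bar d_i'\le2\sum_id_i'(I_i)+2Bt$ with probability at least $1-e^{-t}$.

On $\{V\le v\}$, Lemma 4 shows that $d_i'=d_i$ at every unit. Consequently, with probability at least $1-4e^{-t}$,
$$\sum_i\bar d_i\le2(1+C_1)v.\tag{S3}$$
Finally, $N^{-1}\sum_{l\in U}d_i(l)\le\bar d_i$. Combine (S2) and (S3) with (S1) at $x=t$, choosing $f$ within $\sigma^2/n$ of the infimum. ∎

### S3. Proof of Corollary 1

For $a>0$, the weighted arithmetic–geometric mean inequality gives
$$(\sigma^2/n)^{\frac4{4+r}}\,\Omega^{\frac r{4+r}}\le a\Omega+\sigma^2a^{-r/4}/n.$$
Take $a=\lambda/c_1$ and use $\lambda^{-1/4}\le1+\lambda^{-1/2}$. This yields $c_1\rho\le\lambda\Omega_{\rm gr}+\mu_*G$ for large enough $c_2$.

For the capped estimator, apply Theorem 1 with the penalty $\lambda\Omega_{\rm gr}+\mu G+K\mu_*$ on $\{G\le K\}$ and $+\infty$ elsewhere. The added constant does not change the minimizer. ∎

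### S4. Proof of Theorem 2

*Upper bound.* For $f^*\in\mathcal F$ we have $\rho(f^*)\lesssim\psi$, because $\log n\lesssim(nR^2/\sigma^2)^{1/5}$. By Jensen's inequality,
$$\sum_{k\le s_r}\sqrt{\log(eM_r/k)}\le s_r\sqrt{2L_r},$$
so $\Lambda_1(f^*)\lesssim n\chi$. Theorem 1(a) gives the result.

It suffices to prove a lower bound for each summand of the rate separately. Fix $r$ with $s=s_r\ge1$.

*Lower bound for extrapolation.* Let $v$ be the least integer with $\binom vr\ge s$, and set
$$d=\min\{n,\lfloor\log_2(1+p/v)\rfloor\}.$$
Since $v\le p$, $v\asymp s^{1/r}$ and $L_r\le n$, we have $d\gtrsim L_r$. As $(2^d-1)v\le p$, we can assign disjoint sets $B_w$ of $v$ covariates to the nonzero vectors $w\in\{0,1\}^d$.

Define points $\zeta_1,\dots,\zeta_d$ by setting the coordinates of $\zeta_k$ in $B_w$ equal to $w_k$. Unassigned coordinates are zero. Let $f_0=0$. For $w\ne0$, let
$$f_w(\mathbf x)=cR\sum_J\prod_{j\in J}x_j,$$
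where the sum is over $s$ subsets of $B_w$ of size $r$. For small $c$, all these functions lie in $\mathcal F$. They satisfy $f_w(\zeta_k)=cRsw_k$ and $f_w(0)=0$.

Place $q=\max\{1,\lfloor N/(2n)\rfloor\}$ units at each $\zeta_k$, and the remaining units at the origin. This is possible because $d\le n$. We have $q/N\ge1/(4n)$. The sample misses $\zeta_k$ with probability at least $1-qn/N\ge\frac12(1-n/N)$.

Under the uniform prior on $w$, the bit $w_k$ is independent of the data on that event. The Bayes risk is therefore at least
$$d\cdot\frac qN\cdot\frac{(cRs)^2}4\cdot\frac12\Big(1-\frac nN\Big)\gtrsim\Big(1-\frac nN\Big)\frac{R^2s^2L_r}n.$$

*Lower bound for noise.* This is a standard packing argument, adapted to finite populations. If $N$ is below a universal constant, testing two constant functions gives the bound $c\sigma^2/n\gtrsim\psi$. We may thus assume that $N$ is large.

Fix a nonzero smooth $\varphi$ supported in $(0,1)$, with $\int\varphi=0$ and $|\varphi|\le1$. For an integer $q\ge1$, consider
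$$f_w(\mathbf x)=a\sum_{|J|=r}\ \sum_{\nu\in\{0,\dots,q-1\}^J}w_{J,\nu}\prod_{j\in J}\varphi(qx_j-\nu_j),$$
where $w_{J,\nu}\in\{0,\pm1\}$ and $s$ effects are active. Under the uniform distribution the products are orthogonal, with squared norms of order $q^{-r}$. Each component has $H$-norm at most $Caq^2$.

The Gilbert–Varshamov bound gives a code of length $k$ over $Q\ge2$ letters, with minimum distance at least $k/4$ and size at least $\max(2,Q^{ck})$. We use it in two ways.

- Take $q=\lceil(nR^2/\sigma^2)^{1/(4+r)}\rceil$, fix $s$ effects, and encode their $sq^r$ signs. Put $D=sq^r$.
- Take $q=1$, form $s$ disjoint groups of $\lfloor M_r/s\rfloor$ effects, and encode one signed effect from each group. Put $D=sL_r$.

In both cases $1\le D\lesssim n$, because $\psi\le\sigma^2$. Retain a set $\mathcal W$ of $\max(2,\lfloor e^{c'D}\rfloor)$ codewords, and put $a^2=c''\sigma^2\log|\mathcal W|/(ns)$. For small universal $c'$ and $c''$, all the $f_w$ belong to $\mathcal F$.

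A difference $g=f_w-f_{w'}$ with $w\ne w'$ satisfies $\int g^2\gtrsim sa^2$. It has at most $2s$ components, each bounded by $2a$ and centered in each argument. A product of four components therefore has zero integral unless every variable that occurs does so at least twice. In that case two of the four effects cover all the variables involved, so there are $O(s^2)$ such products. Thus $\int g^4\lesssim s^2a^4$.

Draw the population uniformly from the cube. The Paley–Zygmund and Chernoff inequalities give $\|g\|_N^2\gtrsim sa^2$ with probability at least $1-e^{-cN}$. For small $c'$, this holds for all pairs with probability at least $3/4$. By Markov's inequality, the average of $\|f_w\|_N^2$ over $\mathcal W$ is at most $2sa^2$ with probability at least $1/2$. Fix a population with both properties.

The Kullback–Leibler divergence of the data under $f_w$ from the data under zero is $n\|f_w\|_N^2/(2\sigma^2)$. Its average is at most $c''\log|\mathcal W|$. Fano's inequality now bounds the risk below by $csa^2\asymp\sigma^2D/n$. The two choices of $D$ give the two terms of $\psi$. ∎

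### S5. Proofs of Proposition 1 and Theorem 3

In Proposition 1, $z_i$ is again $\mathcal G_i$-measurable. The first $i$ observations are exchangeable, so
$$\mathbb E\{z_i-f^*(X_i)\}^2=\mathbb E\|\tilde f_i-f^*\|_i^2.$$
Use this identity in place of Lemma 3 to bound $\mathbb EV$ in Section S2. In (S2), retain the approximation error on $U$ only, whose contribution has mean $2(1-n/N)\|f-f^*\|_N^2$. The proposition follows.

In Theorem 3, Lemma 3 applies conditionally on the covariates. Now $\bar d_i=\|h_i-f\|_{L_2(P)}^2$, so
$$\|\bar h-f\|_{L_2(P)}^2\le\frac1n\sum_i\bar d_i.$$
The proofs of $\mathbb E\sum_i\bar d_i\le\mathbb EV$ and of (S3) are unchanged, and give both upper bounds. For the lower bound $\psi$, use the packings of Section S4 with $P$ uniform. For $\chi$, give mass $1/(2n)$ to each $\zeta_k$ and the rest to the origin. ∎

### S6. Proof of Lemma 1

For positive semidefinite Hermitian matrices,
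$$\log\det(I+A+B)\le\log\det(I+A)+\log\det(I+B).\tag{S4}$$
This follows by factoring out $I+A$ and using $(I+A)^{-1}\preceq I$.

Let $|J|=r$. By the Sobolev extension theorem, every $g\in H^2([0,1]^r)$ has a periodic extension $\sum_{\xi\in\mathbb Z^r}g_\xi e^{\mathrm i\pi\xi\cdot x}$ with
$$\sum_\xi(1+|\xi|)^4|g_\xi|^2\le C\|g\|_H^2.$$
The Gram matrix $K_J^1$ of $k_J^1$ satisfies $v^\top K_J^1v\le\sup_{\|g\|_H\le1}(\sum_iv_ig(X_{i,J}))^2$. By Cauchy–Schwarz,
$$K_J^1/n\preceq C\sum_\xi(1+|\xi|)^{-4}v_\xi v_\xi^*,$$
where $v_\xi=n^{-1/2}(e^{\mathrm i\pi\xi\cdot X_{i,J}})_{i\le n}$ is a unit vector. Hence (S4) gives
$$\log\det(I+2^bK_J^1/n)\le\sum_\xi\log\{1+C2^b(1+|\xi|)^{-4}\}\lesssim2^{br/4}.$$
The Gram matrix of $k_J^0$ has rank at most three and trace at most $n\kappa^2$. Using (S4) again,
$$\log\det(I+K_m)\lesssim\sum_{J\in S}\{2^{b_J|J|/4}+\log(en)\}.$$

The normalizing constant of $\pi$ is at most $(1-e^{-1})^{-2}<e$. Thus
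$$\log\frac1{\pi(m)}\le1+\sum_rs_r\log\frac{e^2M_r}{s_r}+\sum_{J\in S}(b_J+1).$$
Choose the least $b_J\ge0$ with $2^{b_J}\ge(n\Omega(f_J)/\sigma^2)^{4/(4+|J|)}$. Then each of $b_J$, $2^{b_J|J|/4}$ and $n2^{-b_J}\Omega(f_J)/\sigma^2$ is at most a constant times $1+(n\Omega(f_J)/\sigma^2)^{|J|/(4+|J|)}$. Summing proves the lemma. ∎

### S7. Proof of Lemma 2

Identify functions with their vectors of values on the sample, and fix $m=(S,b)$. Let $Q$ project onto the span of $f^*$ and the affine functions of the effects in $S$. Put
$$B=(I-Q)K_m(I-Q),\qquad A_m=Q+B(I+B)^{-1}.$$
Then $0\preceq A_m\preceq I$ and $\operatorname{tr}A_m\le3|S|+1+\log\det(I+K_m)$.

For $g$ supported in $S$, the vector $(I-Q)(g-f^*)$ depends only on the parts of the components in $\ker\Pi$. It can be written as $L\beta$, where $LL^*=B$ and $\|\beta\|^2=n\sum_J2^{-b_J}\Omega(g_J)$. Maximizing the resulting quadratic expressions over $\beta$ and over the range of $Q$ gives
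$$2|\varepsilon^\top(g-f^*)|\le\frac n2\Big[\|g-f^*\|_n^2+\sum_{J\in S}2^{-b_J}\Omega(g_J)\Big]+2\varepsilon^\top A_m\varepsilon.$$

Let $\zeta$ be an independent standard Gaussian vector. The sub-Gaussian assumption yields
$$\mathbb Ee^{\varepsilon^\top A_m\varepsilon/(4\sigma^2)}=\mathbb Ee^{\varepsilon^\top A_m^{1/2}\zeta/(\sqrt2\sigma)}\le\mathbb Ee^{\zeta^\top A_m\zeta/4}\le e^{\operatorname{tr}A_m/2}.$$
By a union bound, with probability at least $1-e^{-x}$, all models satisfy
$$\varepsilon^\top A_m\varepsilon\le4\sigma^2\{\tfrac12\operatorname{tr}A_m+\log(1/\pi(m))+x\}.$$
For each $g$, take the model supplied by Lemma 1. ∎

### S8. Proof of Lemma 3

Put $\eta=1/(4\sigma^2)$ and $\Delta_i(g)=g(X_i)-f^*(X_i)$. Define
$$Z_i=\int e^{2\eta\varepsilon_i\Delta_i-\eta\Delta_i^2}\,d\pi_{i-1},\qquad W_i=\int e^{2\eta\varepsilon_i\Delta_i-\eta\Delta_i^2/2}\,d\pi_{i-1}.$$
The definition of $\pi_i$ and Jensen's inequality give
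$$\frac{W_i}{Z_i}=\int e^{\eta\Delta_i^2/2}\,d\pi_i\ge\exp\Big\{\frac\eta2(z_i-f^*(X_i))^2\Big\}.$$
Since $2\eta^2\sigma^2=\eta/2$, we have $\mathbb E[W_i\mid\varepsilon_1,\dots,\varepsilon_{i-1}]\le1$. Hence $\sum_i\log W_i\le x$ with probability at least $1-e^{-x}$. On this event,
$$\frac\eta2\sum_i\{z_i-f^*(X_i)\}^2\le x-\log\prod_iZ_i.\tag{S5}$$

The product telescopes to $e^{\eta\|\varepsilon\|^2}\int e^{-\eta\|Y-g\|^2}d\pi_0(g)$, with Euclidean norms on the sample. Keep only the model $m$ of Lemma 1 and evaluate the Gaussian integral:
$$-\log\prod_iZ_i\le\eta\big\{Y^\top(I+K_m)^{-1}Y-\|\varepsilon\|^2\big\}+\tfrac12\log\det(I+K_m)+\log\frac1{\pi(m)}.$$
The quadratic form is the minimum of the kernel ridge criterion, so
$$Y^\top(I+K_m)^{-1}Y\le\|Y-f\|^2+\sum_{J\in S(f)}\big\{\|\Pi f_J\|_{L_2}^2+n2^{-b_J}\Omega(f_J)\big\}.$$
Finally, a sub-Gaussian tail bound gives
$$\|Y-f\|^2-\|\varepsilon\|^2\le2n\|f-f^*\|_n^2+2\sigma^2x$$
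with probability at least $1-e^{-x}$. Substitute these bounds in (S5) and apply Lemma 1. ∎

### S9. Proof of Lemma 4

We work in the direct sum of the component Hilbert spaces, where $\langle f,\phi(\mathbf x)\rangle=f(\mathbf x)$. Define
$$F(\theta,\tau)=\tau\Big[1+\sum_J\omega_J\big(e^{\|\theta_J\|_H^2/\tau}-1\big)\Big],\qquad\Psi(\theta)=\gamma\inf_{\tau>0}F(\theta,\tau).$$
For $\theta\ne0$, the function $F(\theta,\cdot)$ has a positive second derivative and tends to infinity at both ends. Its minimizer is the solution of (3), and is smooth in $\theta$ by the implicit function theorem.

We have $(1+u)e^u\le2\{(u-1)e^u+1\}+e^2-2$ and $\sum_J\omega_J=2e^{-t}\le2/e$. Equation (3) therefore implies
$$\sum_J\omega_J(1+u_J)e^{u_J}\le6.\tag{S6}$$
We derive three properties from this bound.

*Smoothness.* With $\tau$ held at its optimal value, $\gamma F(\cdot,\tau)$ lies above $\Psi$ and touches it at $\theta$. Hence $\nabla\Psi(\theta)=h(\theta)$, and the second derivative of $\Psi$ in the direction $\phi(\mathbf x)$ is at most
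$$\gamma\kappa^2\sum_J\omega_J(2+4u_J)e^{u_J}\le24\gamma\kappa^2=1.$$
Since $\Psi$ is homogeneous of degree two, it is also continuously differentiable along lines through the origin. Thus, for all $\theta$ and all real $a$,
$$\Psi(\theta+a\phi(\mathbf x))\le\Psi(\theta)+a\,h(\theta)(\mathbf x)+a^2/2.\tag{S7}$$

*Duality.* By (S6), the $k$-th largest $u_J$ with $|J|=r$ is at most
$$\log(6e^tM_r/k)\le3\{t+\log(M_r/k)\}.$$
The rearrangement inequality and $\Psi(\theta)\ge\gamma\tau$ give
$$\langle f,\theta\rangle\le\sqrt{3\tau\Lambda_t(f)}\le\tfrac12\Psi(\theta)+\frac3{2\gamma}\Lambda_t(f).\tag{S8}$$

*Size of the predictions.* We have $|h(\theta)(\mathbf x)|\le2\gamma\kappa\sqrt\tau\sum_J\omega_Je^{u_J}\sqrt{u_J}$. The terms of this sum with $u_J\le t/2$ total at most $2e^{-t/2}\sqrt{t/2}$. By (S6), the others total at most $6\sqrt{2/t}$. Therefore
$$\sup_{\mathbf x}h(\theta)(\mathbf x)^2\lesssim\Psi(\theta)/t.\tag{S9}$$

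Now let $D_i=\Psi(\theta^{(i)})-\langle f,\theta^{(i)}\rangle$, so that $D_0=0$. Applying (S7) with $a=z_i-h_i(X_i)$ gives
$$2(D_i-D_{i-1})\le2a(h_i-f)(X_i)+a^2=\{z_i-f(X_i)\}^2-(h_i-f)^2(X_i).$$
Sum this inequality and use (S8). For every $k\le n$,
$$\sum_{i\le k}(h_i-f)^2(X_i)+\Psi(\theta^{(k)})\le V.$$
This proves the first assertion. The second follows from (S9) and from $\sup_{\mathbf x}f(\mathbf x)^2\le\kappa^2\Lambda_t(f)/t$, which is a consequence of (2). ∎
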